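# Fixed-Domain Theory of Design-Based Subagging for Gaussian Processes with Product Exponential Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subagging over blocks chosen by Latin hypercube designs (LHDs) is an inexpensive way to fit a Gaussian process model and select its variables. Its theory has required an increasing domain, although computer experiments usually call for a fixed one. We develop the fixed-domain theory for the product exponential correlation in dimension $d\ge2$, with $n$ uniformly scattered inputs and $n^{\alpha+o(1)}$ blocks per axis, $0<\alpha<1/d$. For the mean coefficients, one subsample reproduces the full-data penalized likelihood estimator to within a vanishing fraction of the standard error, and selects the same variables with probability tending to one. For the correlation parameters, an LHD subsample of size $N$ has an error polynomially larger than $N^{-1/2}$, and as large as $N^{-1/3+o(1)}$. We propose forming each subsample from two LHDs. The resulting estimator of all covariance parameters is asymptotically normal for up to polynomially many subsamples. In a fixed domain it converges at the rate $N^{-1/2}$, the best that a subsample of this size permits.

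**Keywords:** Computer experiment, Fixed-domain asymptotics, Latin hypercube design, Ornstein–Uhlenbeck sheet, Subagging, Variable selection

## 1 Introduction

Gaussian process (GP) models are standard tools in spatial statistics and computer experiments, but one evaluation of their likelihood takes $O(n^3)$ operations. Zhao, Amemiya and Hung (2018) reduce this cost by subagging. They cut the domain into $m^d$ blocks, choose $m$ of them by a Latin hypercube design (LHD), and compute the penalized maximum likelihood estimator (PMLE) from the $N\approx n/m^{d-1}$ selected observations. They then average $K$ such estimates. Their main theorem states that the average is sparse and that its difference from the full-data PMLE is asymptotically normal at the rate $(KN)^{-1/2}$. It assumes that the blocks grow without bound, and they leave the fixed-domain case open. He and Hung (2022) use the same subsampling for prediction.

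Fixed-domain likelihood theory is available for several other settings. For Matérn-type models, see Zhang (2004), Kaufman and Shaby (2013), and Simas and Wallin (2026), who also review the field. Castruccio (2026) gives a unified efficiency theory that allows irregular designs but explicitly excludes separable correlations. For separable correlations, Ying (1993), van der Vaart (1996) and Loh (2005) study the full likelihood on complete lattices. Among cheaper estimators, Bachoc et al. (2019) treat pairwise likelihoods in one dimension, and Kang et al. (2024) treat Vecchia approximations for elliptic models with boundary conditioning. None of these results covers subagging with a separable correlation and scattered inputs.

We study this case for the product exponential correlation, which is the model in all the numerical work of Zhao et al. (2018). The inputs are uniformly scattered, $m=n^{\alpha+o(1)}$ with $0<\alpha<1/d$, and $K$ is at most polynomial in $n$. The domain is fixed or grows more slowly than any power of $n$. Under these conditions we obtain three results.

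First, subagging is fully efficient for the mean coefficients, even with $K=1$. By comparison, for fixed $K$ the increasing-domain discrepancy $(KN)^{-1/2}$ is of larger order than the standard error of the full-data PMLE. Second, a new scheme with two LHDs per subsample gives asymptotic normality of all covariance parameters, at the rate $N^{-1/2}$ in a fixed domain. Third, we find limit laws for the original scheme. They show that, with $K=n^{o(1)}$, it misses this rate by a power of $n$.

Section 2 sets up the model, Section 3 introduces the paired scheme, and Section 4 states the theorems. Section 5 discusses their limits. Assumptions and proofs are in the appendices.

## 2 Variable selection in Gaussian process models

On $\Gamma=[0,l]^d$, $d\ge2$, let

$$Y(x)=x^T\beta+Z(x),\qquad \operatorname{cov}\{Z(x+h),Z(x)\}=\sigma^2\psi(h;\theta)=\sigma^2\exp\Big(-\sum_{i=1}^d\theta_i|h_i|\Big),\tag{1}$$

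where $Z$ is a centered GP. Write $\phi=(\beta,\theta,\sigma^2)$, $\tau_i=\sigma^2\theta_i$, and

$$\eta=(\log\tau_1,\dots,\log\tau_d,\log\sigma^2).$$

True values carry the subscript $0$.

Let $J_\beta$ be the Fisher information about $\beta$ when $Y$ is observed on all of $\Gamma$. Its eigenvalues are of order $\nu=l^{d+2}$ (Appendix C), so $\nu$ takes over the role of the sample size in the penalty. For a data set with log-likelihood $\ell$, the PMLE is any measurable global maximizer of

$$\ell(\beta,\eta)-\nu\sum_{j=1}^dp_\lambda(|\beta_j|),\qquad \beta\in\mathbb R^d,\ \eta\in\Theta.\tag{2}$$

Here $\Theta$ is compact, and $p_\lambda$ is the SCAD penalty of Fan and Li (2001): $p_\lambda(0)=0$ and $p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, with $a>2$ fixed. We denote the full-data PMLE by $\hat\phi_n$.

## 3 Variable selection for GP via paired subagging

### 3.1 A paired block subsampling scheme

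A *slab* is the set of blocks having the same interval on a given axis. An LHD contains exactly one block from each slab.

In a small block, $Z$ is close to a constant plus $d$ Brownian motions with variance rates $2\tau_i$. The block therefore carries much information about $\tau$ and little that separates $\theta$ from $\sigma^2$. Two blocks in a common slab supply what is missing, because the correlation of their increments along that axis is a value of $\psi$. An LHD has no such pair, whereas the union of two LHDs has one in almost every slab. Our scheme is thus a block version of the replicated Latin hypercubes that McKay (1995) used for sensitivity analysis.

### 3.2 Variable selection using paired block subagging

**Step 1:** Cut $\Gamma$ into $m^d$ blocks $Q=z_Q+b[0,1]^d$, where $b=l/m$. Put $B=\lfloor n/m^d\rfloor$ and $N=mB$.

**Step 2:** Draw two independent $m$-run LHDs, each from $d$ independent uniform permutations. Maximize (2) using the observations in the union of their blocks.

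**Step 3:** Perform Step 2 independently $K$ times, and let $\hat\phi_N$ be the average of the estimates. Compute $\hat\tau_N$ and $\hat\eta_N$ from $\hat\phi_N$.

We call this the *paired scheme*. Using one LHD in Step 2 gives the *single scheme* of Zhao et al. (2018). In both, a likelihood evaluation costs $O(N^3)$.

## 4 Theoretical properties

Assumptions (A.1)–(A.4) are listed in Appendix A. We begin with the mean function. Write $\beta_0=(\beta_{10},\beta_{20})$, where $\beta_{10}$ collects the nonzero coefficients, and let $J_{\beta,1}$ be the corresponding block of $J_\beta$.

**Theorem 1.** *Assume (A.1)–(A.4) and use either scheme.*

*(i) Efficiency: For some $c>0$, $J_\beta^{1/2}(\hat\beta_N-\hat\beta_n)=O_P(n^{-c})$. With probability tending to one, $\hat\beta_N$ and $\hat\beta_n$ have the same zeros and the same signs.*

*(ii) Sparsity and asymptotic normality: If also $l\to\infty$, $\lambda\to0$ and $\lambda\sqrt\nu\to\infty$, then $\Pr(\hat\beta_{N,2}=0)\to1$ and*

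$$J_{\beta,1}^{1/2}(\hat\beta_{N,1}-\beta_{10})\to N(0,I).$$

Growth of the domain is necessary for (ii), but it can be arbitrarily slow. For fixed $l$, different values of $\beta$ give equivalent Gaussian measures, so no method selects consistently. Part (i) holds in that case too.

Next consider the covariance parameters. Let $S_r$ and $\mathcal I_r$ be the score and Fisher information for $\eta$ in the $r$th subsample, at the true parameters. Define

$$V=\operatorname{cov}\Big(K^{-1}\sum_{r=1}^K\mathcal I_r^{-1}S_r\ \Big|\ \text{inputs, LHDs}\Big).$$

For $K=1$ this is $\mathcal I_1^{-1}$.

**Theorem 2.** *Assume (A.1)–(A.4) and use the paired scheme. Then*

$$V^{-1/2}(\hat\eta_N-\hat\eta_n)\to N(0,I_{d+1}),$$

*and the same holds with $\eta_0$ in place of $\hat\eta_n$. For a constant $C$ and every $\epsilon>0$, with probability tending to one,*

$$n^{-\epsilon}I\le NV\le Cl^{d+1}I.$$

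*In particular, $\hat\theta_N$ and $\hat\sigma_N^2$ are $\sqrt N$-consistent in a fixed domain.*

Any $O(N)$ inputs carry Fisher information $O(N)$, by (5) and (6) below. Hence no subsample of this size permits a better rate.

The last theorem describes the single scheme through an additive Brownian model. Let $\mathcal L$ be the direct sum of $d$ copies of $L_2[0,1]$, with coordinate projections $\Pi_i$. For $u\in[0,1]^d$, put $g(u)=(\sqrt{\tau_{i0}}\,1_{[0,u_i]})_{i\le d}$. Let $G$ project onto the span of the differences of $g$ at $B$ independent uniform points. With $G_i=G\Pi_iG$ and $\bar G_i=EG_i$, define

$$(J_\tau)_{ij}=\frac{E\operatorname{tr}(G_iG_j)}{2B},\qquad D_{ij}=\sum_{k=1}^dq_k\frac{\operatorname{tr}(\bar G_i\Pi_k\bar G_j\Pi_k)}{2B},\tag{3}$$

where

$$q_k=\prod_{j\ne k}\frac{2\theta_{j0}l-1+e^{-2\theta_{j0}l}}{2\theta_{j0}^2l^2}.$$

Finally, put $R=m+B\sqrt m$ and $\alpha_*=2/(2d+1)$.

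**Theorem 3.** *Assume (A.1)–(A.4) and use the single scheme.*

*(i) The eigenvalues of $J_\tau$ and $l^{d-1}D$ are bounded away from zero and infinity, and*

$$\sqrt N\,W^{-1/2}(\log\hat\tau_N-\log\hat\tau_n)\to N(0,I_d),\qquad W=\frac1KJ_\tau^{-1}+\Big(1-\frac1K\Big)J_\tau^{-1}DJ_\tau^{-1}.$$

*(ii) Suppose that $K=n^{o(1)}$ or $\alpha\ge\alpha_*$. There is a scale $\omega_n=R^{-1/2}n^{o_P(1)}$, depending on the inputs and LHDs but not on the responses, such that each of*

$$(\log\hat\sigma_N^2-\log\hat\sigma_n^2)/\omega_n,\qquad(\log\hat\theta_{N,i}-\log\hat\theta_{n,i})/\omega_n$$

*converges to $N(0,1)$.*

*Both parts also hold with true values in place of full-data estimates.*

By (i), the increasing-domain form of the variance, $J_\tau^{-1}/(KN)$, is asymptotically correct for $\log\hat\tau_N$ exactly when $K-1=o(l^{d-1})$. In (ii), $R/N=B^{-1}+m^{-1/2}$ is polynomially small. At $\alpha=\alpha_*$, the single scheme estimates $\theta$ with error $N^{-1/3+o(1)}$ for every admissible $K$. In a fixed domain, one paired subsample achieves $N^{-1/2}$.

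## 5 Discussion

In our setting, LHD-based subagging loses nothing asymptotically in estimating and selecting the mean. Its one-dimensional projection property does cost information about the correlation parameters, and a second LHD restores the root-$N$ rate. For the covariance parameters, neither scheme matches the full data, whose error is at most $n^{-1/2+o_P(1)}$ by Lemma 5.

The theorems concern shrinking blocks and do not contain the increasing-domain result. The proofs use the Markov structure of (1), so smoother correlations need further work. We have also not determined the effect of polynomially large $K$ on the single-scheme estimator of $\theta$ when $\alpha<\alpha_*$.

## Appendix A: Assumptions

An event holds *with high probability* (w.h.p.) if its probability is $1-O(n^{-A})$ for every $A$.

(A.1) Model (1) holds with fixed $d\ge2$ and fixed parameters. The set $\Theta$ is compact and convex, with $\eta_0$ in its interior.

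(A.2) $1\le l=n^{o(1)}$, $m=n^{\alpha+o(1)}$ with $0<\alpha<1/d$, and $1\le K\le n^{O(1)}$.

(A.3) The inputs, the LHDs and $Z$ are independent. Given the block counts $B_Q$, the inputs are independent and uniform in their blocks. W.h.p., $\max_Q|B_Q-B|\le B^{2/3}$.

(A.4) $n^{-o(1)}\le\lambda=O(1)$.

Assumption (A.3) covers independent uniform inputs, as well as stratified inputs with equal block counts. We condition on the counts throughout.

Constants $c,C>0$ may change from line to line. We write $X\lesssim Y$ if, for every $\epsilon>0$, $|X|\le n^\epsilon Y$ w.h.p. Such bounds hold for all $K$ subsamples simultaneously. By (A.2),

$$l,\nu\lesssim1,\qquad m,B,b^{-1}\ge n^c,\qquad n^c\sqrt N\le R\le n^{-c}N.\tag{4}$$

We use the bounded differences inequality (McDiarmid 1989) in the following form. A function of $s$ independent variables that changes by at most $h$ when one variable changes is within $h\sqrt s\log n$ of its mean w.h.p. The same holds for a fixed number of independent uniform permutations of $s$ symbols, with transpositions as the changes.

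Let $\mathcal G$ be the closed linear span of the $Z(x)$, with the true covariance as inner product. Define $A_\eta$ by $\langle v,A_\eta v'\rangle=\operatorname{cov}_\eta(v,v')$. The spectral density is $\sigma^2\prod_i\theta_i/\{\pi(\theta_i^2+\omega_i^2)\}$. Its ratio to the true density is bounded above and below, with bounded $\eta$-derivatives, uniformly in frequency. Hence, on $\Theta$,

$$cI\le A_\eta\le CI,\qquad\|\partial^kA_\eta\|\le C_k.\tag{5}$$

The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Put $\Delta=\eta-\eta_0$, $\dot A_i=\partial_iA_{\eta_0}$ and $\dot A_u=\sum_iu_i\dot A_i$.

For a self-adjoint operator $T=\sum_kt_kv_k\otimes v_k$ of finite rank, with orthonormal $v_k\in\mathcal G$, define the random variable $\mathcal Q(T)=\sum_kt_k(v_k^2-1)$. We use three standard facts:

- $\operatorname{cov}\{\mathcal Q(T),\mathcal Q(T')\}=2\operatorname{tr}(TT')$.
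- $\Pr\{|\mathcal Q(T)|>t\|T\|_2\}\le2e^{-ct}$.
- By Lyapunov's theorem, standardized $\mathcal Q(T)$ is asymptotically normal if $\|T\|/\|T\|_2\to0$.

For a data set, let $P$ project onto the span of its $Z(x)$. Its score and information are

$$S_i=\tfrac12\mathcal Q(P\dot A_iP),\qquad\mathcal I_{ij}=\tfrac12\operatorname{tr}(P\dot A_iP\dot A_j).\tag{6}$$

We also put $\rho(\eta)=\|P(A_\eta-I)P\|_2$, which cannot decrease when data are added.

## Appendix B: Information in a block subsample

Let $\varphi_0=1$, $\varphi_k(u)=\sqrt2\cos(\pi ku)$, and $\kappa(u,u')=\sum_{k\ge1}\varphi_k(u)\varphi_k(u')/(\pi k)^2$. Thus $\kappa$ is the covariance of Brownian motion minus its average. In block coordinates $x=z_Q+bu$, define

$$\Lambda_{\mathcal S}(u,u')=\sigma^2\prod_{i\in\mathcal S}2\theta_ib\,\kappa(u_i,u_i'),\qquad\mathcal S\subseteq\{1,\dots,d\}.$$

Let $\bar P_Q$ project onto the closed span of all contrasts $Z(x)-Z(x')$ with $x,x'\in Q$.

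**Lemma 1.** *The following hold uniformly on $\Theta$.*

*(a) The covariance kernel on a block lies between $(1\pm C\sqrt b)\sum_{\mathcal S}\Lambda_{\mathcal S}$ in the positive semidefinite order.*

*(b) If $Q$ and $Q'$ share no slab, then $\bar P_QA_\eta\bar P_{Q'}$ has rank at most one and norm at most $Cb$.*

*Proof.* Let $\zeta$ have covariance $e^{-\theta|x-x'|}$ on the line. For a grid interval $[z,z+b]$, let $\bar\zeta_z$ be its average and put $\zeta_z(f)=\int_0^1f(u)\,d\zeta(z+bu)$. The covariance has bounded first derivatives and mixed derivative $2\theta\delta(x-x')-\theta^2e^{-\theta|x-x'|}$. Therefore

$$\begin{aligned}\operatorname{cov}(\bar\zeta_z,\bar\zeta_{z'})&=e^{-\theta|z-z'|}+O(b),\\ \operatorname{cov}\{\bar\zeta_z,\zeta_{z'}(f)\}&=O(b)\|f\|,\\ \operatorname{cov}\{\zeta_z(f),\zeta_{z'}(\tilde f)\}&=2\theta b\,1_{\{z=z'\}}\langle f,\tilde f\rangle+O(b^2)\|f\|\|\tilde f\|.\end{aligned}\tag{7}$$

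For a signed measure $\chi$ on $[0,1]$ with total mass $\chi_0$, we have $\int\zeta(z+bu)\,d\chi=\chi_0\bar\zeta_z+\zeta_z(f)$. Here $f(u)=\chi((u,1])-\chi_0(1-u)$ and $\|f\|^2=\iint\kappa\,d\chi\,d\chi$. By (7), the variance is $\{1+O(\sqrt b)\}(\chi_0^2+2\theta b\|f\|^2)$. Tensor products preserve the order, which proves (a).

For (b), take the corners $z\in Q$ and $z'\in Q'$ that face each other. For $x\in Q$ and $x'\in Q'$,

$$\psi(x-x')=\psi(x-z)\psi(z-z')\psi(z'-x'),$$

so the rank is at most one. A contrast annihilates $\Lambda_\emptyset$, and every other $\Lambda_{\mathcal S}$ has diagonal $O(b)$. By (a), a contrast in $Q$ thus has correlation $O(\sqrt b)$ with $Z(z)$. The same holds in $Q'$. □

Over the blocks of one LHD, (b) bounds the Gram operator $(\bar P_Q\bar P_{Q'})$ by $1+Cmb$. Consequently, whenever $T_{QQ'}=\bar P_QT_{QQ'}\bar P_{Q'}$,

$$\Big\|\sum_Q\bar P_Q\Big\|\le Cl,\qquad\Big\|\sum_{Q,Q'}T_{QQ'}\Big\|_2^2\le Cl^2\sum_{Q,Q'}\|T_{QQ'}\|_2^2.\tag{8}$$

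The next lemma bounds the error of recovering a coefficient from random points. Related one-point recursions appear in the learning-curve approximations of Sollich and Halees (2002) and in Chen et al. (2025). Bach (2017) gives related bounds with logarithmic oversampling.

**Lemma 2.** *Let $e_k$ be orthonormal vectors, and let $f_k$ be orthonormal functions on a probability space with $f_k^2\le C_0$. Let $\mu_k>0$ be summable, and put $f(x)=\sum_k\sqrt{\mu_k}f_k(x)e_k$. Let $P_s$ project onto the span of $f$ at $s$ independent points. If $2C_0\sum_k\log(1+\mu_k/t)\le s$, then $E\|(I-P_s)e_k\|^2\le t/\mu_k$.*

*Proof.* Put $\mathcal F(y)=\sum_k\log(1+\mu_ky)$, $y_0=0$ and $y_{j+1}=y_j+1/\{C_0\mathcal F'(y_j)\}$. We show by induction that

$$a_{kj}:=E\|(I-P_j)e_k\|^2\le(1+\mu_ky_j)^{-1}.$$

The residual $r=(I-P_j)f(x_{j+1})$ satisfies

$$E\{f_k(x_{j+1})\langle e_k,r\rangle\}=\sqrt{\mu_k}\,a_{kj},\qquad E\|r\|^2=\sum_k\mu_ka_{kj}\le\mathcal F'(y_j).$$

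By Cauchy–Schwarz, with $0/0=0$,

$$a_{kj}-a_{k,j+1}=E\frac{\langle e_k,r\rangle^2}{\|r\|^2}\ge\mu_ka_{kj}^2(y_{j+1}-y_j).$$

Thus $1/a_{k,j+1}\ge1/a_{kj}+\mu_k(y_{j+1}-y_j)$, which completes the induction.

Since $C_0\ge1$, we have $\mu_k(y_{j+1}-y_j)\le1+\mu_ky_j$. Hence $\mathcal F'(y_{j+1})\ge\mathcal F'(y_j)/2$, and each step increases $\mathcal F$ by at least $1/(2C_0)$. It follows that $y_s\ge1/t$. □

We apply this to cosine coefficients. On a cube $z+w[0,1]^d$, put

$$Z_k=\int Z(z+wu)\varphi_k(u)\,du,\qquad v_k=Z_k/\|Z_k\|,\qquad\varphi_k(u)=\prod_i\varphi_{k_i}(u_i).$$

The squared reproducing kernel norm of $e^{-t|u-u'|}$ on $[0,1]$ is $\frac12\{f(0)^2+f(1)^2+\int(f'^2/t+tf^2)\}$. It is at least $\frac12(\int f)^2+\int f'^2/(4t)$. Taking tensor products, the true covariance on the cube is bounded above by

$$\sum_k\mu_k\varphi_k(u)\varphi_k(u'),\qquad\mu_k=C\prod_{i:k_i\ne0}w/k_i^2.\tag{9}$$

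Direct integration gives $\operatorname{var}_\eta Z_k=\sigma^2\prod_i\gamma_{k_i}(\theta_iw)$, where $\gamma_0(t)=2(t-1+e^{-t})/t^2$ and

$$\gamma_k(t)=\frac{2t}{t^2+\pi^2k^2}\Big\{1-\frac{2t(1-(-1)^ke^{-t})}{t^2+\pi^2k^2}\Big\},\qquad k\ge1.$$

We use either $w=b$, or $w=l$ with $\min_ik_i\ge k_*:=\lceil l\log n\rceil$. In both cases $\|Z_k\|^2\ge c\mu_k$ and, uniformly,

$$\nabla_\eta\log\langle v_k,A_\eta v_k\rangle=\nabla_\eta\log\Big(\sigma^2\prod_{i:k_i\ne0}\theta_i\Big)+o(1).\tag{10}$$

Call $\|\sum_vv\otimes v\|$ the *Bessel bound* of a family of unit vectors. By (9), it is at most $C$ for these $v_k$ on one cube. By (8), it is at most $Cl$ for the $v_k$, $k\ne0$, over the blocks of one LHD. Call the average of $\|(I-P)v\|^2$ over a family its *deficiency*.

**Lemma 3.** *Fix a small $\epsilon>0$. For a subsample, each of the following holds w.h.p.*

*(a) Take at least $n^c$ of its blocks, determined by the LHDs, and an axis $i$. Their $v_k$ with $1\le k_i\le\epsilon B$ and all other indices zero have deficiency at most $C\epsilon^2$.*

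*(b) If $\alpha<\alpha_*$, the $v_k$ on its blocks with $k=(k_1,1,0,\dots,0)$ and $1\le k_1\le n^{-\epsilon}B\sqrt b$ have deficiency $o(1)$.*

*(c) The $v_k$ on $\Gamma$ with $k=(k_1,k_*,\dots,k_*)$ and $k_*\le k_1\le n^{-4\epsilon}m$ have deficiency $o(1)$.*

*Proof.* Prediction error increases with the covariance kernel. So by (9) and Lemma 2, $s$ uniform points in a cube predict $v_k$ with expected squared error at most $Ct/\mu_k$, provided

$$2^{d+1}\sum_k\log(1+\mu_k/t)\le s.$$

For a block, take $t=C_1b/B^2$. The term $k=0$ is $O(\log n)$. Terms with one nonzero index total $O(B/\sqrt{C_1})$. Since $\log(1+x)\le C_px^p$, the rest total $O\{(bB^2)^p\}=o(B)$ for $p$ slightly above $1/2$. The condition therefore holds for large $C_1$. The expected errors are $O(\epsilon^2)$ in (a) and $O(n^{-2\epsilon})$ in (b). Bounded differences over the independent blocks proves both claims.

For (c), take $s=\lfloor n^{-3\epsilon}m\rfloor$ independent uniform points in $\Gamma$, and $t=n^\epsilon/s^2$. The same power bound verifies the condition, and the expected errors are at most $n^{-\epsilon+o(1)}$. Replacing one point changes the sum of squared errors by at most the Bessel bound $C$. Thus this sum is $o(n^{-4\epsilon}m)$ w.h.p.

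Now process the points in order. Whenever a coordinate falls in a slab already used, move it to a uniformly chosen unused slab, keeping its offset. The resulting points have the law of one input from each of the first $s$ blocks of a random LHD. Each point is moved with conditional probability at most $ds/m$. So w.h.p. only $o(n^{-4\epsilon}m)$ points are moved, and (c) follows. □

**Lemma 4.** *For every $\epsilon>0$, w.h.p. and simultaneously for all $\eta\in\Theta$,*

$$\rho(\eta)^2\ge|\Delta|^2\times\begin{cases}c\,l^{-d-1}N&\text{for a paired subsample},\\ n^{-\epsilon}R&\text{for a single subsample},\\ n^{1-\epsilon}&\text{for the full data}.\end{cases}$$

*Proof.* Let $(v_j)$ and $(v'_j)$ be families of $M$ unit vectors with Bessel bounds at most $Cl$ and deficiencies at most $\delta$. For any $T$, $|\sum_j\langle v_j,Tv_j'\rangle|\le Cl\sqrt M\|T\|_2$. Since $\|A_\eta-I\|\le C|\Delta|$,

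$$\rho(\eta)\ge\frac{c\sqrt M}{l}\Big\{\Big|\frac1M\sum_j\langle v_j,(A_\eta-I)v_j'\rangle\Big|-C\sqrt\delta\,|\Delta|\Big\}.\tag{11}$$

Fix a small $\delta_0>0$. Suppose first that $|\Delta_i|\ge\delta_0|\Delta|$ for some $i\le d$. Use the family of Lemma 3(a) over one LHD, with $v_j'=v_j$. By (10), $\log\langle v_j,A_\eta v_j\rangle=\Delta_i+o(|\Delta|)$. Taking the constant $\epsilon$ in Lemma 3(a) small relative to $\delta_0$ gives $\rho^2\ge cl^{-2}N|\Delta|^2$.

Otherwise $|\Delta_{d+1}|\ge|\Delta|/2$, and every $\log(\theta_i/\theta_{i0})=\Delta_i-\Delta_{d+1}$ has the sign of $-\Delta_{d+1}$ and modulus at least $|\Delta|/4$.

For a single subsample, use Lemma 3(b) if $\alpha<\alpha_*$ and Lemma 3(c) otherwise. These families have at least $n^{-5\epsilon}R$ members. Each member has at least two nonzero indices, so by (10) the average in (11) has modulus at least $c|\Delta|$. This proves the second bound.

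For a paired subsample, match the blocks $Q,Q'$ of the two LHDs that lie in the same slab of axis 1. Keep the pairs with $1/4\le|z_Q-z_{Q'}|_1\le d$. By bounded differences, at least $cml^{1-d}$ pairs remain w.h.p. Let $v_j$ and $v_j'$ be corresponding coefficients from Lemma 3(a), with $i=1$, on $Q$ and $Q'$. The product form of the covariance gives

$$\langle v_j,A_\eta v_j'\rangle=e^{\Delta_1}\psi(z_Q-z_{Q'};\theta)+o(1),$$

uniformly in value and in $\eta$-gradient. The logarithm of the leading term changes from its true value by

$$\Delta_1-\sum_i(\theta_i-\theta_{i0})|z_{Q,i}-z_{Q',i}|.$$

For small $\delta_0$, this has the sign of $\Delta_{d+1}$ and modulus at least $c|\Delta|$. The leading term itself is bounded below. Thus (11), with $M\ge cNl^{1-d}$, proves the first bound.

Finally, $\lfloor n/2\rfloor$ independent uniform points put at most $B_Q$ points in every block w.h.p. The full design can therefore be coupled to contain them. These points satisfy (A.3) for a coarser grid with $\lfloor n^{\epsilon/d}\rfloor$ slabs per axis. The first bound on that grid gives the third. □

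## Appendix C: Expansion of the penalized likelihood

We first treat the mean. A linear function $f$ on $[0,l]$ is the integral of $e^{-\theta|x-\cdot|}$ against the measure

$$(2\theta)^{-1}\big[\theta^2f\,dx+\{\theta f(0)-f'\}\delta_0+\{\theta f(l)+f'\}\delta_l\big].$$

Products of these measures give signed measures $\chi_j$, of total variation $O(l^{d+1})$, such that $\xi_j=\int Z\,d\chi_j$ satisfies $\langle\xi_j,Z(x)\rangle=x_j$. Thus $\xi\sim N(0,J_\beta)$ and $J_\beta\le C\nu I$. Boundedness of the spectral density gives $u^TJ_\beta u\ge c\int_\Gamma(u^Tx)^2dx\ge c\nu|u|^2$.

For a data set with input matrix $X$ and covariance matrix $\Sigma_\eta$, put

$$U(\eta)=X^T\Sigma_\eta^{-1}(y-X\beta_0),\qquad J(\eta)=X^T\Sigma_\eta^{-1}X.$$

Then $U_j(\eta_0)=P\xi_j$ and $J_{jk}(\eta_0)=\langle P\xi_j,P\xi_k\rangle$.

A cube spanning $\lceil m^{1-1/(4d)}\rceil$ slabs per axis contains at least $m^{3/4}$ blocks of an LHD on average. By bounded differences, w.h.p. every such cube contains one. Hence $\sup_x\|(I-P)Z(x)\|\le n^{-c}$, and so $\|(I-P)\xi_j\|\le n^{-c}$.

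By (5), the derivatives of $J(\eta)$ are $O(\nu)$, and those of $U(\eta)$ are centered Gaussian with variance $O(\nu)$. Sobolev embedding on $\Theta$ and Markov's inequality with high moments give $\sup_\eta|\nabla U|\lesssim1$. Therefore, uniformly in $\eta$,

$$|U(\eta)-\xi|+\|J(\eta)-J_\beta\|\lesssim n^{-c}+|\Delta|.\tag{12}$$

**Lemma 5.** *Let $R_*$ equal $N$, $R$ or $n$ in the three cases of Lemma 4. The PMLE satisfies $\hat\Delta\lesssim R_*^{-1/2}$. For a subsample, also $|\mathcal I^{1/2}\hat\Delta-\mathcal I^{-1/2}S|\le n^{-c}$ w.h.p.*

*Proof.* Maximizing (2) over $\beta$ gives $\ell(\beta_0,\eta)+\Phi(\eta)$, where

$$\Phi(\eta)=\max_\beta\Big\{(\beta-\beta_0)^TU(\eta)-\tfrac12(\beta-\beta_0)^TJ(\eta)(\beta-\beta_0)-\nu\sum_jp_\lambda(|\beta_j|)\Big\}.\tag{13}$$

By (5) and (12), $J(\eta)\ge c\nu I$ w.h.p. So the maximizers in (13), the function $\Phi$ and its Lipschitz constant are all $\lesssim1$.

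With $\Omega=PA_\eta P$ acting on the range of $P$,

$$\ell(\beta_0,\eta)-\ell(\beta_0,\eta_0)=\tfrac12\mathcal Q(P-\Omega^{-1})-\tfrac12\operatorname{tr}(\log\Omega+\Omega^{-1}-P).\tag{14}$$

By (5), the trace is comparable to $\rho^2$, and $\|P-\Omega^{-1}\|_2\le C\rho$.

For any family $T_\eta$ on this range with polynomially bounded Lipschitz constant, the tail bound on a net of polynomial size gives

$$\sup_\eta\frac{|\mathcal Q(T_\eta)|}{\|T_\eta\|_2+n^{-1}}\lesssim1.\tag{15}$$

Comparing $\hat\eta$ with $\eta_0$ now yields $\rho(\hat\eta)\lesssim1$. Lemma 4 gives the first claim. Letting $\Delta\to0$ in that lemma also gives $\|\mathcal I^{-1}\|\lesssim1/R_*$.

For a subsample, consider the set $\{\rho\le n^\epsilon\}$ with $\epsilon$ small. On it, $|\Delta|\le n^{2\epsilon}R^{-1/2}$. By (4) and (5),

$$\|\Omega-P-P\dot A_\Delta P\|_2\le C\sqrt N|\Delta|^2\le n^{-c},\qquad\|\Omega-P\|\le C|\Delta|.$$

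The trace in (14) equals $\frac12\rho^2\{1+O(|\Delta|)\}$. The operator $P-\Omega^{-1}$ differs from $\Omega-P$ by $O(|\Delta|\rho)$ in Hilbert–Schmidt norm. By (15) and the Lipschitz bound on $\Phi$, the profile criterion on this set is therefore

$$\text{constant}+\Delta^TS-\tfrac12\Delta^T\mathcal I\Delta+O(n^{-c}).$$

Since $\mathcal I^{-1/2}S\lesssim1$, the point $\eta_0+\mathcal I^{-1}S$ belongs to the set w.h.p. Comparing it with $\hat\eta$ proves the second claim. □

Averaging in $(\theta,\sigma^2)$ and averaging in $\eta$ differ by $O(\max_r|\hat\Delta_r|^2)\lesssim1/R$. Thus, by (4) and Lemma 5, w.h.p.

$$\hat\eta_N-\eta_0=\frac1K\sum_r\hat\Delta_r+O(n^{-c}N^{-1/2}),\qquad\hat\eta_n-\eta_0=O(n^{-c}N^{-1/2}).\tag{16}$$

## Appendix D: Proof of Theorem 1

Let $\mathcal H(\beta)$ be the criterion in (13) with $(\xi,J_\beta)$ in place of $(U,J)$. By (12) and Lemma 5, w.h.p. the $K$ subsample estimates and $\hat\beta_n$ all maximize $\mathcal H$ to within $\varepsilon_n=n^{-c}$.

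Write $\Psi(\xi)=\max_\beta\mathcal H(\beta)$. This function is convex, and $|\Psi(\xi)|\le C(\nu+|\xi|^2)$. For any two $\varepsilon_n$-maximizers $\beta,\beta'$ and any $0<t\le1$,

$$t|\beta_j-\beta_j'|\le\Psi(\xi+te_j)+\Psi(\xi-te_j)-2\Psi(\xi)+2\varepsilon_n.$$

The second difference is nonnegative. Moving it onto the Gaussian density of $\xi$ bounds its expectation by $C\nu^Ct^2$. Take $t=\sqrt{\varepsilon_n}$. By Markov's inequality, the set of $\varepsilon_n$-maximizers has diameter $O_P(n^{-c})$. This proves the first claim of (i).

The same argument applies under the restriction $\beta_j=0$. A restricted maximizer $\beta^{(j)}$ can be chosen as a function of $(\xi_k)_{k\ne j}$ alone.

Suppose two of the $K+1$ estimates differ in the sign of coordinate $j$, counting zero as a sign. Outside an event of vanishing probability, one of them then has $0<|\hat\beta_j|\le n^{-c}<\lambda$. Setting this coordinate to zero gives a restricted $n^{-c}$-maximizer, so $|\hat\beta-\beta^{(j)}|\le n^{-c}$. Its stationarity equation in $\beta_j$ now implies

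$$\Big|\,\big|\xi_j-\{J_\beta(\beta^{(j)}-\beta_0)\}_j\big|-\nu\lambda\,\Big|\le n^{-c}.$$

Given the other coordinates, $\xi_j$ has a bounded density, so this event has vanishing probability. All the estimates therefore have the same signs, and so does their average.

For (ii), it suffices by (i) to treat $\hat\beta_n$, and we follow Fan and Li (2001). Since $U(\hat\eta_n)=O_P(\sqrt\nu)$ and $p_\lambda\le C\lambda^2$, comparison with $\beta_0$ in (13) gives consistency. The estimates of the nonzero coefficients then lie where the penalty is constant. A second comparison gives $\hat\beta_n-\beta_0=O_P(\nu^{-1/2})=o_P(\lambda)$.

A nonzero estimate of a zero coefficient would require a score of modulus $\nu\lambda$, whereas the score is $O_P(\sqrt\nu)$. This proves sparsity. The remaining stationarity equations and (12) give

$$J_{\beta,1}^{1/2}(\hat\beta_{n,1}-\beta_{10})=J_{\beta,1}^{-1/2}\xi_{(1)}+o_P(1),$$

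where $\xi_{(1)}\sim N(0,J_{\beta,1})$ is the corresponding subvector of $\xi$. □

## Appendix E: Proof of Theorem 2

Lemma 4 gives $\mathcal I_r\ge cl^{-d-1}NI$ w.h.p. Hence $V\le K^{-1}\sum_r\mathcal I_r^{-1}\le Cl^{d+1}I/N$.

For the lower bound, we show that all subsamples lie close to one space of dimension little more than $N$. Let $\Pi_*$ project onto the span of the $Z_k$ on $\Gamma$ with the $M=\lceil n^{3\epsilon}N\rceil$ largest $\mu_k$. Since $\sum_k\mu_k^p\lesssim1$ for every $p>1/2$, (9) gives

$$\sup_x\|(I-\Pi_*)Z(x)\|^2\lesssim1/M.$$

From subsample $r$, delete each point whose first coordinate is within $\delta=n^{-\epsilon}/N$ of a slab boundary or of another first coordinate in its slab. The expected number deleted is $O(n^{-\epsilon}N)$. For small $\epsilon$, bounded differences over the slabs gives the same bound w.h.p.

At $\delta$-separated points, the one-dimensional exponential correlation matrix has a tridiagonal inverse with entries $O(1/\delta)$. By the Schur product theorem, the covariance matrix of the remaining observations is thus at least $c\delta I$. Consequently,

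$$\|(I-\Pi_*)P_r\|_2^2\lesssim n^{-\epsilon}N+\frac{N}{\delta M}\lesssim n^{-\epsilon}N.$$

For a unit vector $u$, put $T_r=P_r\dot A_{\mathcal I_r^{-1}u}P_r$ and $\bar T=K^{-1}\sum_rT_r$. By (6), uniformly in $u$,

$$u^T\mathcal I_r^{-1}S_r=\tfrac12\mathcal Q(T_r),\quad\|T_r\|\lesssim N^{-1},\quad\|T_r\|_2\lesssim N^{-1/2},\quad\operatorname{tr}(T_r\dot A_u)=2.$$

Splitting the trace by $\Pi_*$ gives

$$2=\operatorname{tr}(\bar T\dot A_u)\le C\sqrt M\|\bar T\|_2+C\max_r\|(I-\Pi_*)P_r\|_2\|T_r\|_2.$$

The last term is $o(1)$ w.h.p. Hence $u^TVu=\frac12\|\bar T\|_2^2\ge c/M$, which proves the lower bound because $\epsilon$ is arbitrary.

It follows that $\|\bar T\|/\|\bar T\|_2\lesssim N^{-1/2}$ uniformly in $u$. Given the inputs and LHDs, $V^{-1/2}K^{-1}\sum_r\mathcal I_r^{-1}S_r$ is therefore asymptotically standard normal. Since $\|V^{-1/2}\|\lesssim\sqrt N$, the remainders in Lemma 5 and (16) are negligible. □

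## Appendix F: Proof of Theorem 3

Let $Z_{Q,i}(u_i)=\int Z(z_Q+bu)\,du_{-i}$ be the $i$th main effect on $Q$. Define $F_Q:\mathcal L\to\mathcal G$ by

$$F_Qf=\sum_i(2\tau_{i0}b)^{-1/2}\int_0^1f_i\,dZ_{Q,i}.$$

Its range lies in that of $\bar P_Q$. Multiplying the formulas in (7) gives, in operator norm,

$$F_Q^*F_{Q'}=\psi(z_Q-z_{Q'};\theta_0)\sum_{i:\,z_{Q,i}=z_{Q',i}}\Pi_i+O(b).\tag{17}$$

Let $G_Q$ and $G_{Q,i}$ be the operators $G$ and $G_i$ of Section 4, formed from the local coordinates of the inputs in $Q$.

**Lemma 6.** *For a single subsample:*

*(a) $\|P\dot A_iP-\sum_QF_QG_{Q,i}F_Q^*\|_2^2\lesssim R$ for $i\le d$.*

*(b) $\|P\dot A_{d+1}P\|_1\lesssim R$. The squared Hilbert–Schmidt distance from this operator to the negative semidefinite operators is $\lesssim m+B$.*

*Proof.* *Reduction to blocks.* Let $P_Q$ project onto the observed contrasts in $Q$. Let $P'$ project onto the sum of these spaces, and put $\tilde P=\sum_QP_Q$. The observations are linearly independent, so $P-P'$ has rank $m$ and, by Lemma 1(b),

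$$\|P'-\tilde P\|_2^2=\sum_{Q\ne Q'}\operatorname{tr}(P_QP_{Q'})\le Cl^2.$$

Let $O_{Q,\mathcal S}$ be the operator on the range of $P_Q$ whose quadratic form is the variance under $\Lambda_{\mathcal S}$ at $\eta_0$. In particular, $O_{Q,\emptyset}=0$. Put

$$\mathcal E(\eta)=P'A_\eta P'-\sum_{Q,\mathcal S}\exp\Big\{(1-|\mathcal S|)\Delta_{d+1}+\sum_{i\in\mathcal S}\Delta_i\Big\}O_{Q,\mathcal S}.$$

Replace $P'$ by $\tilde P$, and apply Lemma 1 and (8). This gives $\sup_\eta\|\mathcal E\|_2^2\lesssim1+Nb+m^2b^2\lesssim B$.

A $k$-point difference formula with step $h$ gives

$$\|\partial_i\mathcal E(\eta_0)\|_2\le C_k\big(h^{-1}\sup_\eta\|\mathcal E\|_2+h^{k-1}l\sqrt N\big).$$

Taking $h=n^{-\epsilon}$ and $k>1+1/\epsilon$ shows that $\|\partial_i\mathcal E(\eta_0)\|_2^2\lesssim B$. This derivative has rank $O(N)$. Passing from $P'$ to $P$ adds a bounded operator of rank at most $2m$. Hence

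$$P\dot A_iP=\sum_Q\sum_{\mathcal S\ni i}O_{Q,\mathcal S}+\mathcal E_i,\qquad P\dot A_{d+1}P=-\sum_{Q,\mathcal S}(|\mathcal S|-1)O_{Q,\mathcal S}+\mathcal E_{d+1},\tag{18}$$

where every remainder satisfies $\|\mathcal E_i\|_2^2\lesssim m+B$ and $\|\mathcal E_i\|_1\lesssim m+\sqrt{NB}=R$.

*Size of the interactions.* Put $Y_Q=\sum_{|\mathcal S|\ge2}O_{Q,\mathcal S}$, so that $0\le Y_Q\le2I$. From the cosine expansion of its kernel, remove the $M=\lceil B\sqrt b\rceil$ largest terms. They contribute at most $2M$ to the trace. The remaining kernel has diagonal $\lesssim b^2/M$.

Order the inputs in $Q$ by their first local coordinate, with spacings $s_j$. By Lemma 1(a), consecutive differences of $Z$ have covariance matrix at least $cb\operatorname{diag}(s_j)$. Discard those with $s_j<\sqrt b/B$, at a cost of at most 2 each in the trace.

Each spacing has density at most $B_Q$. So on average $O(B\sqrt b)$ differences are discarded, and the rest satisfy $E\sum_js_j^{-1}\le CB^2\log n$. Therefore

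$$E\operatorname{tr}Y_Q\lesssim M+B\sqrt b+bB^2/M\lesssim1+B\sqrt b.$$

The traces are independent and $O(B)$. Bounded differences gives $\sum_Q\operatorname{tr}Y_Q\lesssim R$. Together with (18), this proves (b).

*Passage to the additive model.* On the range of $P_Q$, define

$$H_Q\sum_jc_jZ(x_j)=\sqrt{2b}\sum_jc_jg(u_j),$$

and extend $H_Q$ by zero. It is injective on that range, it has the same range as $G_Q$, and $H_Q^*\Pi_iH_Q=O_{Q,\{i\}}$.

Subtracting $F_QH_Qv$ from a contrast $v$ removes its main effects. Lemma 1(a) thus gives

$$\|P_Q-F_QH_Q\|_2^2\le2\operatorname{tr}Y_Q,$$

$$\|H_QH_Q^*-G_Q\|_2^2=\|H_Q^*H_Q-P_Q\|_2^2\le C(Bb+\operatorname{tr}Y_Q).$$

From the identity

$$H_Q^*-F_QG_Q=(P_Q-F_QH_Q)H_Q^*+F_Q(H_QH_Q^*-G_Q),$$

we obtain $\|O_{Q,\{i\}}-F_QG_{Q,i}F_Q^*\|_2^2\le C(Bb+\operatorname{tr}Y_Q)$. The terms of (18) with $|\mathcal S|\ge2$ obey the same bound. Summing by (8) proves (a). □

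**Bounds for $J_\tau$ and $D$.** The upper bounds hold because $G$ has rank below $B$ and $q_k$ is of order $l^{1-d}$.

For the lower bounds, write

$$g(u)-\int g=\sum_i\sum_{k\ge1}\sqrt{\tau_{i0}}(\pi k)^{-1}\varphi_k(u_i)e_{ik},$$

where $e_{ik}=-\sqrt2\sin(\pi k\,\cdot)$ lies in the $i$th summand of $\mathcal L$. Lemma 2 applies with $t=C/B^2$, and passing to differences removes at most one dimension. The average of $E\|(I-G)e_{ik}\|^2$ over $k\le\epsilon B$ is therefore at most $C\epsilon^2+o(1)$.

For a unit vector $u$, choose $i$ with $|u_i|\ge d^{-1/2}$ and put $\bar G_u=\sum_ju_j\bar G_j$. The average of $\langle e_{ik},\bar G_ue_{ik}\rangle$ over $k\le\epsilon B$ is $u_i+O(\epsilon)$. For small $\epsilon$, this gives $\|\Pi_i\bar G_u\Pi_i\|_2^2\ge cB$. Hence $u^TDu\ge cl^{1-d}$, and Jensen's inequality gives $u^TJ_\tau u\ge c$.

**Covariances of the scores.** Put $T_{r,i}=\sum_QF_QG_{Q,i}F_Q^*$, summed over the $r$th LHD. In $\frac12\operatorname{tr}(T_{r,i}T_{r',j})$, pairs of blocks sharing no slab contribute $O(m^2b^2)$ in total, by Lemma 1(b). There are at most $dm$ other pairs, and the error in (17) costs $O(Bb)$ for each. Changing a block count from $B_Q$ to $B$ changes $G_{Q,i}$ by $O(B^{2/3})$ in trace norm.

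For $r=r'$, only identical blocks remain. Bounded differences gives, w.h.p.,

$$\tfrac12\operatorname{tr}(T_{r,i}T_{r,j})=N\{(J_\tau)_{ij}+O(n^{-c})\}.\tag{19}$$

For $r\ne r'$, the expected number of pairs sharing two or more slabs is $O(1)$. A pair sharing only a slab of axis $k$ contributes

$$\tfrac12\psi(z_Q-z_{Q'};\theta_0)^2\operatorname{tr}(G_{Q,i}\Pi_kG_{Q',j}\Pi_k).$$

Given the LHDs, the two blocks of such a pair are independent, and so are the contributions of different slabs of axis $k$. The average of $\psi^2$ over these slabs has mean $q_k+O(b)$. Its variance is $O(1/m)$, since the block positions in two slabs are within total variation distance $O(1/m)$ of being independent. Thus

$$E\big|(2N)^{-1}\operatorname{tr}(T_{r,i}T_{r',j})-D_{ij}\big|\le n^{-c}.\tag{20}$$

**Proof of (i).** By Lemma 6(a) and (19), the leading $d\times d$ block of $\mathcal I_r$ is $N\{J_\tau+O(n^{-c})\}$. Put $T_r=P_r\dot A_{d+1}P_r$. Lemmas 4 and 6(b) give

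$$R\lesssim\|T_r\|_2^2\lesssim R,\qquad(\mathcal I_r)_{i,d+1}\lesssim R.$$

After normalization by the diagonal blocks, the off-diagonal block of $\mathcal I_r$ is $\lesssim\sqrt{R/N}\le n^{-c}$. Lemmas 5 and 6(a) now give, w.h.p.,

$$\begin{aligned}(\hat\Delta_{r,i})_{i\le d}&=(NJ_\tau)^{-1}\{\tfrac12\mathcal Q(T_{r,i})\}_{i\le d}+O(n^{-c}N^{-1/2}),\\ \hat\Delta_{r,d+1}&=\mathcal Q(T_r)/\|T_r\|_2^2+O(n^{-c}R^{-1/2}).\end{aligned}\tag{21}$$

By (19) and (20), the average over $r$ of the first leading term has conditional covariance $N^{-1}\{W+O_P(n^{-c})\}$. Moreover, $W\ge cl^{1-d}I$, and $\|T_{r,i}\|\le Cl$ by (8). The normal limit for quadratic forms and (16) prove (i).

**Proof of (ii).** Put $\bar T=K^{-1}\sum_rT_r/\|T_r\|_2^2$ and $\omega_n^2=2\|\bar T\|_2^2$. Then $\|\bar T\|\lesssim1/R$ and $\omega_n^2\lesssim1/R$. We need the reverse bound $1/R\lesssim\omega_n^2$.

If $\alpha<\alpha_*$, then $m+B\le n^{-c}R$. Lemma 6(b) gives $\operatorname{tr}(T_rT_{r'})\ge-n^{-c}R$ w.h.p. Hence

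$$\|\bar T\|_2^2\ge K^{-2}\sum_r\|T_r\|_2^{-2}-n^{-c}/R,$$

which suffices when $K=n^{o(1)}$.

If $\alpha\ge\alpha_*$, then $R\lesssim m$. The family in Lemma 3(c) is the same for every subsample. By (10), the average of $\langle v,T_rv\rangle$ over it is $1-d+o(1)$ for every $r$. The average of $\langle v,\bar Tv\rangle$ is therefore at most $-n^{-\epsilon}/R$. The Bessel bound gives $\|\bar T\|_2^2\ge cn^{-6\epsilon}m/R^2$, which suffices for every $K$.

In both cases $\|\bar T\|/\|\bar T\|_2\to0$. So (16) and (21) give the limit for $\log\hat\sigma_N^2$. Finally, $\log\theta_i=\log\tau_i-\log\sigma^2$, and by (i) the error in $\log\hat\tau_{N,i}$ is $O_P(N^{-1/2})=o_P(\omega_n)$. □
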